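\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\img}{Im}

\title[A sharp transversality theorem for jets of arbitrary order]{A sharp transversality theorem on linear perturbations for jets of arbitrary order and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

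\begin{document}

\begin{abstract}
We extend Ichiki's Hausdorff measure estimate for generic linear perturbations from the corank strata of $1$-jets to all modular submanifolds of jets of any order, with no loss in the exponent. We also prove a version for multijets, which gives Mather's theorem on generic projections under the optimal differentiability assumption. The exponents are sharp in all dimensions. Applications to Thom--Boardman singularities and to stability are given.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Generic properties of mappings are usually established by transversality. When only linear perturbations are allowed, the basic result is Mather's theorem of 1973 \cite{MatherGP}. Write $\cL=\cL(\R^m,\R^\ell)\cong\R^{m\ell}$ for the space of linear mappings $\R^m\to\R^\ell$. Mather proved that if $f:X\to\R^m$ is a $C^\infty$ embedding, then for almost every $\pi\in\cL$ the multijet extension of $\pi\circ f$ is transverse to a given \emph{modular} submanifold. Thom--Boardman strata and contact classes are examples of such submanifolds.

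Ichiki \cite{IchikiGLP} extended this theorem to the mappings $(g+\pi)\circ f$, where $g$ is a fixed $C^\infty$ mapping. For the corank strata of $1$-jets and for multiple points, he weakened the assumption on $f$ in \cite{IchikiC} and allowed finite differentiability in \cite{IchikiT}. In all these results the exceptional set of linear mappings is shown to have Lebesgue measure zero.

Hausdorff measure estimates came next. They were obtained for the corank strata in \cite{IchikiR} (Proposition~\ref{prop:ichiki} below) and for multiple points in \cite{IchikiM}. The first estimate was shown to be sharp when $\dim X=1$. Whether the second is sharp for finite differentiability was left open in \cite[Remark~2.4\,(4)]{IchikiM}.

These estimates concern jets of order at most one, and there are two obstacles to going further. The $q$-jet extension of a $C^r$ mapping is only of class $C^{r-q}$. Moreover, linear perturbations do not move higher jets freely, so the total family need not be transverse to the given submanifold. Both obstacles worsen the exponent given by a parametric transversality theorem.

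The aim of this paper is to show that neither loss occurs. We prove that the exponent of \cite{IchikiR} is valid for every modular submanifold of $q$-jets with $q\le r-1$. We also bound the set of points at which transversality fails, which gives information even when $r$ is too small for the estimate of \cite{IchikiR} to say anything. For multijets we obtain an exponent independent of the order and of the number of points. In particular, Mather's theorem holds for $C^r$ embeddings as soon as
\[
r\ge\min\{\ell,\,2\dim X-\ell\}+1,
\]
provided that $r\ge2$ and that the multijet extension is of class $C^1$. All these bounds are optimal, and our examples answer the question of \cite{IchikiM}. The idea of the proof is to work at the first order at which transversality fails. Each additional order costs one derivative, but by the module structure it also adds at least one to the codimension.

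Section~\ref{sec:main} contains the statements of the main theorems. The tools are collected in Section~\ref{sec:prelim}, and the proofs are given in Section~\ref{sec:proof}. Section~\ref{sec:app} treats Thom--Boardman singularities and stability. The optimality of the exponents is stated in Section~\ref{sec:sharp} and proved in Section~\ref{sec:sharpproof}.

\section{The main theorems}\label{sec:main}

Manifolds are second countable and have no boundary, and submanifolds are embedded. Throughout, $X$ is a manifold of dimension $n\ge1$, $V\subset\R^m$ is open, $r\ge2$ is an integer, $f:X\to V$ is a $C^r$ immersion, and $g:V\to\R^\ell$ is a $C^r$ mapping. Since a $C^r$ manifold has a compatible $C^\infty$ structure, we take $X$ to be of class $C^\infty$. Put
\[
F_\pi=(g+\pi)\circ f\qquad(\pi\in\cL).
\]
We write $\cH^s$ for the $s$-dimensional Hausdorff outer measure, so that $\cH^0$ is the counting measure. On a manifold we use any Riemannian metric; the null sets do not depend on this choice.

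For $q\ge1$, let $A=\R[u_1,\dots,u_n]/(u_1,\dots,u_n)^{q+1}$, let $\fm$ be its maximal ideal, and put $J=J^q(n,\ell)=\fm A^\ell$. We identify a chart of $X$ with an open subset of $\R^n$. For a mapping $F$ into $\R^\ell$, let $[F]_x\in A^\ell$ be the Taylor polynomial of order $q$ of $u\mapsto F(x+u)$, and put
\[
\wh F(x)=[F]_x-F(x)\in J.
\]
Let ${}_dJ^q(X,\R^\ell)$ be the space of $d$-tuples of $q$-jets with distinct sources. Over charts $U_1,\dots,U_d$ it is an open subset of $\prod_iU_i\times(\R^\ell)^d\times J^d$, and the multijet extension ${}_dj^qF$ sends $(x_i)$ to $((x_i),(F(x_i)),(\wh F(x_i)))$. The index $d$ is omitted when $d=1$.

\begin{definition}[\cite{MatherGP}]\label{def:modular}
A $C^\infty$ submanifold $W$ of ${}_dJ^q(X,\R^\ell)$ is \emph{modular} if it has the following properties.
\begin{enumerate}
\item It is invariant under the diffeomorphisms of $X$ and of $\R^\ell$.
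\item There is a partition $\cP$ of $\{1,\dots,d\}$ such that two components of an element of $W$ have the same target exactly when their indices lie in the same block.
\item At each point of $W$, the tangent vectors whose source and target components vanish form an $A^d$-submodule of $J^d$.
\end{enumerate}
\end{definition}

\begin{proposition}[\cite{MatherGP,IchikiGLP}]\label{prop:mather}
If $f$ is a $C^\infty$ embedding, $g$ is of class $C^\infty$ and $W$ is modular, then ${}_dj^qF_\pi$ is transverse to $W$ for Lebesgue almost every $\pi\in\cL$.
\end{proposition}

The \emph{corank} of $F$ at $x$ is $\min\{n,\ell\}-\rank dF_x$. For $1\le k\le\min\{n,\ell\}$, the $1$-jets of corank $k$ form a modular submanifold $S^k(X,\R^\ell)$ of codimension
\[
c_k=k(|n-\ell|+k).
\]
The main theorem of \cite{IchikiR} reads as follows.

\begin{proposition}[\cite{IchikiR}]\label{prop:ichiki}
Let $\Sigma_k$ be the set of $\pi\in\cL$ for which $j^1F_\pi$ is not transverse to $S^k(X,\R^\ell)$.
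\begin{enumerate}
\item If $n\ge c_k$, then $\cH^s(\Sigma_k)=0$ for $s\ge m\ell-1+(n-c_k+1)/(r-1)$.
\item If $n<c_k$, then $\cH^s(\Sigma_k)=0$ for $s>m\ell+n-c_k$, and $F_\pi$ has no point of corank $k$ for $\pi\notin\Sigma_k$.
\end{enumerate}
\end{proposition}

We now state our two main theorems.

\begin{theorem}\label{thm:main}
Let $W$ be a modular submanifold of $J^q(X,\R^\ell)$, where $1\le q\le r-1$. Let $1\le k\le\min\{n,\ell\}$ satisfy $n\ge c_k$, and let $0\le\mu<n-c_k+1$. Denote by $Z_k(W,\pi)$ the set of points at which $F_\pi$ has corank $k$ and $j^qF_\pi$ is not transverse to $W$, and put
\[
\Sigma_k^\mu(W)=\{\pi\in\cL\mid \cH^\mu(Z_k(W,\pi))>0\}.
\]
Then $\cH^s(\Sigma_k^\mu(W))=0$ whenever
\begin{equation}\label{eq:main}
s\ge m\ell-1+\frac{n-c_k+1-\mu}{r-1}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:multi}
Suppose that the immersion $f$ is injective. Let $W$ be a modular submanifold of ${}_dJ^q(X,\R^\ell)$, where $d\ge1$ and $1\le q\le r-1$, and put
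\[
\Sigma(W)=\{\pi\in\cL\mid {}_dj^qF_\pi\text{ is not transverse to }W\}.
\]
Then $\cH^s(\Sigma(W))=0$ whenever
\begin{equation}\label{eq:multi}
\begin{cases}
s\ge m\ell-1+\dfrac{\ell}{r-1}&\text{if }\ell\le n,\\[8pt]
s\ge m\ell-1+\dfrac{2n-\ell+1}{r}&\text{if }n<\ell\le2n,\\[8pt]
s>m\ell+2n-\ell&\text{if }\ell>2n.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}\label{rem:main}
Some comments on these statements are in order.
\begin{enumerate}
\item For $W=S^k(X,\R^\ell)$ and $\mu=0$, Theorem~\ref{thm:main} is Proposition~\ref{prop:ichiki}\,(1). The other coranks need no new argument. Transversality to $W$ always holds at points of corank $0$ (Lemmas~\ref{lem:local} and \ref{lem:count}), and coranks with $n<c_k$ are excluded by Proposition~\ref{prop:ichiki}\,(2).

\item If $r<n-c_k+2$, Proposition~\ref{prop:ichiki}\,(1) is vacuous. Theorem~\ref{thm:main} still gives $\cH^{n-c_k+2-r}(Z_k(W,\pi))=0$ for almost every $\pi$.

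\item Put
\[
w=\min\{\ell,2n-\ell\}=n-c_1+1.
\]
One may take $s=m\ell$ in \eqref{eq:multi} exactly when $r\ge w+1$. If $f$ and $g$ are of class $C^\infty$, one may take any $s>m\ell-1$. Thus Theorem~\ref{thm:multi} strengthens Proposition~\ref{prop:mather}.

\item Applied directly to $j^qF_\pi$, the parametric transversality theorem in \cite[Section~3]{IchikiR} has the denominator $r-q$. For instance, let $m=n=\ell=q$ and let $W$ be the Thom--Boardman stratum with symbol $(1,\dots,1)$. The numerator can then equal $n$, so that this method needs $r\ge2n$ to give Lebesgue measure zero. Theorem~\ref{thm:main} needs only $r\ge n+1$.

\item Theorem~2.3 of \cite{IchikiM} treats the submanifold of multijets with a common target. It does not require $f$ to be an immersion, but it requires any $d$ points of $f(X)$ to be affinely independent. No such independence is needed here. The third case of \eqref{eq:multi} is essentially contained in \cite{IchikiM}, and is included for completeness.

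\item The bounds are optimal as bounds valid for all $W$ (Theorem~\ref{thm:sharp}). A particular $W$ may have a smaller exceptional set.
\end{enumerate}
\end{remark}

\section{Preliminaries for the proofs of the main theorems}\label{sec:prelim}

We use the following Morse--Sard theorem of Ferone, Korobkov and Roviello. The case $\mu=0$ is due to Dubovitski\u{\i} and Federer \cite[3.4.3]{Federer}.

\begin{theorem}[{\cite[Theorem~1.1]{FKR}}]\label{thm:sard}
Let $Y$ be a $C^t$ manifold and $v:Y\to\R^b$ a $C^t$ mapping, where $t\ge1$. Let $C$ be the set where $\rank dv<b$. Suppose that $\eps>0$, $\mu\ge0$ and
\[
\dim Y\le b-1+\mu+t\eps.
\]
Then $\cH^\mu(C\cap v^{-1}(y))=0$ for $\cH^{b-1+\eps}$-almost every $y\in\R^b$.
\end{theorem}

In \cite{FKR} the source is a Euclidean space of dimension at least $b$. One passes to manifolds by charts and cut-off functions. If $\dim Y<b$, the whole image of $v$ is a null set.

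\begin{lemma}\label{lem:zero}
\begin{enumerate}
\item Let $\Phi$ be a $C^t$ mapping of a $C^t$ manifold into $\R^b$, where $1\le t\le\infty$. There are finitely many $C^t$ submanifolds such that each zero $p$ of $\Phi$ lies on one whose tangent space at $p$ is $\ker d\Phi_p$.
\item Let $N,N'$ be $C^\infty$ submanifolds of $J$. There are countably many $C^\infty$ submanifolds of $J$ such that each $\phi\in N\cap N'$ lies on one whose tangent space at $\phi$ is $T_\phi N\cap T_\phi N'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each set of components of $\Phi$, take the locus where these components vanish and have independent differentials. Given $p$, choose a maximal set of components whose differentials at $p$ are independent. This proves (1). For (2), apply (1) to local defining equations of $N'$, restricted to $N$.
\end{proof}

The next lemma will allow us to discard the higher derivatives, although the image of a submanifold in a lower jet space need not be a manifold. Its proof combines the decomposition familiar from the proof of Sard's theorem with the idea of the Kneser--Glaeser rough composition theorem (see \cite{AR}).

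\begin{lemma}\label{lem:descent}
Let $\Omega$ be an open subset of a Euclidean space, $M\subset\R^a$ a $C^\infty$ submanifold, and $P:\R^a\to\R^b$ a linear mapping. Let $\Gamma:\Omega\to\R^a$ be a $C^1$ mapping such that $G=P\circ\Gamma$ is of class $C^t$, where $1\le t<\infty$. Then there are countably many $C^t$ submanifolds of $\Omega$ such that each $p\in\Gamma^{-1}(M)$ lies on one of them, $Y$, with
\[
dG_p(T_pY)\subset P(T_{\Gamma(p)}M).
\]
\end{lemma}

\begin{proof}
We use induction on $\dim M$. Fix $\rho$. The set $M_\rho$ where $P|_M$ has rank $\rho$ is covered by countably many charts $(y,z)\in D_1\times D_2$ of $M$, with open balls $D_1\subset\R^\rho$ and $D_2\subset\R^{\dim M-\rho}$, in which
\[
P(y,z)=(y,\psi(y,z))
\]
after a permutation of the coordinates of $\R^b$. In such a chart $M_\rho=\{\partial_z\psi=0\}$. Let $Z$ be the subset of the chart where $\partial_z\psi$ vanishes together with all its derivatives.

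A point of the chart in $M_\rho\setminus Z$ lies on a hypersurface $\{\theta=0,\ d\theta\ne0\}$, where $\theta$ is an entry of $\partial_z\psi$ or a partial derivative of an entry. There are countably many such hypersurfaces, and none if $\dim M=0$. The induction hypothesis applies to them. Since $\Gamma^{-1}(Z)$ is $\sigma$-compact, it remains to treat the points of a compact set $C\subset\Gamma^{-1}(Z)$.

For $p\in C$, let $(y(p),z(p))$ be the coordinates of $\Gamma(p)$. As $\Gamma$ is of class $C^1$, the function $z$ is Lipschitz on $C$. Write $G=(G_1,G_2)$ with values in $\R^\rho\times\R^{b-\rho}$, and define $C^t$ mappings on the neighborhood $G_1^{-1}(D_1)$ of $C$ by
\[
\Phi_p=G_2-\psi(G_1,z(p))\qquad(p\in C).
\]
Let $Q_p$ be the Taylor polynomial of order $t$ of $\Phi_p$ at $p$. For $|\sigma|\le t$, the derivative $\partial^\sigma\Phi_p(p')$ is jointly continuous in $(p,p')$. Hence, uniformly for $p,p'\in C$,
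\[
\partial^\sigma(Q_p-\Phi_p)(p')=o(|p-p'|^{t-|\sigma|}).
\]
By the chain rule, $\partial^\sigma(\Phi_p-\Phi_{p'})(p')$ is a linear combination, with bounded coefficients, of the differences
\[
\partial_y^\tau\psi(y(p'),z(p))-\partial_y^\tau\psi(y(p'),z(p')),\qquad|\tau|\le t.
\]
Since $(y(p'),z(p'))\in Z$, Taylor's formula in $z$ shows that these are uniformly $O(|z(p)-z(p')|^{t+1})=O(|p-p'|^{t+1})$. Therefore
\[
\partial^\sigma(Q_p-Q_{p'})(p')=o(|p-p'|^{t-|\sigma|})\qquad(|\sigma|\le t)
\]
uniformly on $C$. Under this condition, Whitney's extension theorem \cite{WhitneyE} gives a $C^t$ mapping $\Phi$ on $\Omega$ with Taylor polynomial $Q_p$ at each $p\in C$.

For $p\in C$ we have $\Phi(p)=0$ and $d\Phi_p=(dG_2)_p-\partial_y\psi\circ(dG_1)_p$. Moreover, $P(T_{\Gamma(p)}M)$ is the graph of $\partial_y\psi(y(p),z(p))$. Thus $\ker d\Phi_p=dG_p^{-1}(P(T_{\Gamma(p)}M))$, and Lemma~\ref{lem:zero}\,(1) finishes the proof.
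\end{proof}

Next we introduce a pointwise form of modularity.

\begin{definition}
A $C^\infty$ submanifold $N\subset J$ is \emph{modular at} $\phi\in N$ if $T_\phi N$ is an $A$-submodule of $J$ which contains $\fm\,\partial_v\phi$ for every $v\in\R^n$, and contains $\eta A^\ell$ for every component $\eta$ of $\phi$.
\end{definition}

This condition is preserved when tangent spaces are intersected as in Lemma~\ref{lem:zero}\,(2). Let $S^k\subset J$ be the manifold of jets of corank $k$. It is modular at all its points, because it is invariant under linear changes of coordinates and its tangent spaces contain $\fm^2A^\ell$.

\begin{lemma}\label{lem:local}
Near each of its points, a modular submanifold $W$ coincides with
\[
U_1\times\dots\times U_d\times\Delta_\cP\times N_1\times\dots\times N_d,
\]
where $\Delta_\cP\subset(\R^\ell)^d$ is the space of tuples that are constant on the blocks of $\cP$, and each $N_i\subset J$ is modular at all its points.
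\end{lemma}

\begin{proof}
Small independent translations near the sources and near the distinct targets are realized by diffeomorphisms, and they do not change the component in $J^d$. Hence $W$ is locally $\prod_iU_i\times\Delta_\cP\times N$ for a submanifold $N\subset J^d$.

The tangent spaces of $N$ are $A^d$-modules, so they split as $E_1\oplus\dots\oplus E_d$ with submodules $E_i\subset J$. The number $\dim E_i$ is the rank of the $i$-th projection $N\to J$. These ranks are lower semicontinuous and have a constant sum, so they are locally constant. After shrinking $N$, the $i$-th projection is a submersion onto a submanifold $N_i$ with tangent spaces $E_i$. By dimension, $N$ is open in $\prod_iN_i$.

Let $(x,y,\phi)\in W$. The flows of vector fields supported near $x_i$ and vanishing at $x_i$ show that $\fm\,\partial_v\phi_i\subset E_i$. The flows of vector fields on $\R^\ell$ which are supported near $y_i$, and are linear about $y_i$ in a smaller neighborhood, show that $\eta\R^\ell\subset E_i$ for every component $\eta$ of $\phi_i$. Hence $\eta A^\ell\subset E_i$.
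\end{proof}

For a submodule $E\subset J$ and $0\le j\le q$, put
\[
E^j=E+\fm^{j+1}A^\ell.
\]
Thus $J=E^0\supset E^1\supset\dots\supset E^q=E$.

\begin{lemma}\label{lem:count}
Let $N$ be modular at $\phi$, and put $E=T_\phi N$.
\begin{enumerate}
\item If $\phi$ has corank $0$, then $E=J$.
\item If $\phi\in S^k$, $E\subset T_\phi S^k$ and $E^{j-1}\ne E^j$, then $\dim J/E^j\ge c_k+j-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\phi$ is a submersion, the $\partial_v\phi$ generate $A^\ell$. If it is an immersion, its components generate $\fm$. This gives (1).

Suppose that $E^{i-1}=E^i$ for some $1\le i\le j$, that is, $\fm^iA^\ell\subset E+\fm^{i+1}A^\ell$. Multiplying by $\fm^{j-i}$ gives $E^{j-1}=E^j$. Under the hypotheses of (2) we therefore have $T_\phi S^k\supset E^1\supsetneq\dots\supsetneq E^j$.
\end{proof}

For multijets we also need the Thom--Boardman strata $B^I\subset J$, indexed by sequences of integers $I=(i_1,\dots,i_q)$ with $n\ge i_1\ge\dots\ge i_q\ge0$.

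\begin{theorem}[\cite{Boardman,MatherTB,MatherGP}]\label{thm:boardman}
\begin{enumerate}
\item The nonempty $B^I$ form a finite partition of $J$ into $C^\infty$ submanifolds, and they define modular submanifolds of $J^q(X,\R^\ell)$. The linear part of a jet in $B^I$ has a kernel of dimension $i_1$, and truncation maps $B^I$ into $B^{i_1,\dots,i_j}$.
\item Let $\lambda_j$ be the number of integer sequences $a_j\ge\dots\ge a_q\ge0$ with $a_j>0$ and $a_h\le i_h$ for $j\le h\le q$. Then
\[
\codim B^I=(\ell-n+i_1)\lambda_1-\sum_{j=1}^{q-1}(i_j-i_{j+1})\lambda_{j+1}.
\]
\item Let $F$ be of class $C^\infty$, with $\wh F(x)\in B^I$, and let $1\le j<q$. If $j^jF$ is transverse at $x$ to the stratum $B^{i_1,\dots,i_j}$, then the restriction of $dF_x$ to the tangent space of the preimage of this stratum has a kernel of dimension $i_{j+1}$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:injective}
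Let $q\ge w$, and let $F$ be a $C^{q+1}$ mapping of corank $k\ge1$ at $x$. Suppose that $\wh F(x)\in B^I$ and that $\wh F$ is transverse to $B^I$ at $x$. Then $dF_x$ is injective on $T=d\wh F_x^{-1}(T_{\wh F(x)}B^I)$.
\end{lemma}

\begin{proof}
We have $\lambda_q=i_q$. Counting separately the sequences with $a_{j+1}=0$ and with $a_{j+1}>0$ gives $\lambda_j\ge i_j+(i_j-i_{j+1}+1)\lambda_{j+1}$. We add these inequalities and use $\lambda_1\ge i_1$, $\ell-n+i_1\ge1$ and $(\ell-n+i_1)i_1=c_k$. The result is
\[
\codim B^I\ge c_k+i_2+\dots+i_q.
\]

The assertion depends only on the $(q+1)$-jet of $F$ at $x$, so we may assume that $F$ is a polynomial. Transversality to $B^I$ implies transversality to each $B^{i_1,\dots,i_j}$, and $T$ is tangent to the preimages of these strata. If $T\cap\ker dF_x\ne0$, then $i_2,\dots,i_q\ge1$ by Theorem~\ref{thm:boardman}\,(3). Hence $\codim B^I\ge c_1+w-1=n$, and transversality forces $T=0$. This is a contradiction.
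\end{proof}

\section{Proofs of the main theorems}\label{sec:proof}

We begin with an estimate common to both proofs. Let $1\le q\le r-1$. Fix charts $U_1,\dots,U_d$ and $C^\infty$ submanifolds $N_1,\dots,N_d\subset J$. On $\Omega=U_1\times\dots\times U_d\times\cL$ consider the $C^1$ mapping
\[
\Gamma(x,\pi)=([F_\pi]_{x_1},\dots,[F_\pi]_{x_d})\in(A^\ell)^d.
\]
Let $\Delta=\{(y,\dots,y)\mid y\in\R^\ell\}$, and put $M=\Delta+N_1\times\dots\times N_d$. We call $p=(x,\pi)$ \emph{admissible} if the points $f(x_i)$ are distinct, $\Gamma(p)\in M$, and each $N_i$ is modular at $\phi_i=\wh F_\pi(x_i)$.

At an admissible point put $E_i=T_{\phi_i}N_i$ and $H_j=\Delta\oplus E_1^j\oplus\dots\oplus E_d^j$ for $0\le j\le q$. Let
\[
\Lambda_j:\R^{nd}\times\cL\to(A^\ell)^d/H_j
\]
be induced by $d\Gamma_p$, and let $L_j$ be its restriction to $\R^{nd}$. Thus $\Gamma(\cdot,\pi)$ is transverse to $M$ at $x$ exactly when $L_q$ is surjective. Finally, put
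\[
e_j=nd+1-\rank\Lambda_j.
\]
The first part of the next lemma is the key observation of Mather \cite{MatherGP}, applied to each truncation.

\begin{lemma}\label{lem:rank}
At an admissible point the following hold.
\begin{enumerate}
\item If $L_j$ is not surjective, then $\rank\Lambda_j>\rank L_j$, and hence $e_j\le\dim\ker L_j$.
\item If $d=1$, $j\ge1$ and $L_{j-1}$ is surjective, then $\Lambda_j$ is surjective.
\item If $d=2$, then $\Lambda_0$ is surjective.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
D=\bigoplus_{i=1}^d\bigl(E_i^j+\{[\partial_vF_\pi]_{x_i}\mid v\in\R^n\}\bigr).
\]
Since $\fm[\partial_vF_\pi]_{x_i}=\fm\,\partial_v\phi_i\subset E_i$, this is an $A^d$-submodule of $(A^\ell)^d$. Let $\bar f_b=([f_b]_{x_1},\dots,[f_b]_{x_d})\in A^d$, where $f=(f_1,\dots,f_m)$. Then
\[
\img L_j=(\Delta+D)/H_j,\qquad
\img\Lambda_j=\Bigl(\Delta+D+\sum_b\bar f_b\Delta\Bigr)\Big/H_j.
\]
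The $\bar f_b$ generate $A^d$ as a unital algebra. For $d=1$ this holds because $f$ is an immersion. The general case follows from the Chinese remainder theorem, since the $f(x_i)$ are distinct.

If the two images coincide, then $\Delta+D$ is stable under all $\bar f_b$, and so it is a submodule. As $\Delta$ generates $(A^\ell)^d$, the mapping $L_j$ is then surjective. This proves (1).

In (2), the hypothesis says that $A^\ell=\Delta+D+\fm^jA^\ell$. The elements $\bar f_b-f_b(x_1)$ generate the ideal $\fm$, and $\fm^{j+1}A^\ell\subset D$. Multiplying by these elements, we obtain $\fm A^\ell\subset\Delta+D+\sum_b\bar f_b\Delta$. Since $A^\ell=\Delta+\fm A^\ell$, (2) follows.

In (3), the restriction of $\Lambda_0$ to $\cL$ is identified with $\pi'\mapsto\pi'(f(x_1)-f(x_2))\in\R^\ell$, which is surjective.
\end{proof}

\begin{proposition}\label{prop:key}
Let $\eps>0$, $\mu\ge0$ and $0\le j\le q$. Let $C$ be the set of admissible points at which $L_j$ is not surjective and
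\begin{equation}\label{eq:key}
e_j\le\mu+(r-j)\eps.
\end{equation}
Then $\cH^\mu(\{x\mid(x,\pi)\in C\})=0$ for $\cH^{m\ell-1+\eps}$-almost every $\pi$.
\end{proposition}

\begin{proof}
Let $P$ be truncation at order $j$. Then $P\circ\Gamma$ is of class $C^{r-j}$, and $P^{-1}(P(T_{\Gamma(p)}M))=H_j$. By Lemma~\ref{lem:descent}, there is a countable family of $C^{r-j}$ submanifolds of $\Omega$ such that each $p\in C$ lies on a member $Y$ with $T_pY\subset\ker\Lambda_j$. For this member,
\[
\dim Y\le m\ell-1+e_j\le m\ell-1+\mu+(r-j)\eps.
\]
If $\ker\Lambda_j$ projected onto $\cL$, then $\Lambda_j$ and $L_j$ would have the same image, contrary to Lemma~\ref{lem:rank}\,(1). Hence the projection $Y\to\cL$ has rank less than $m\ell$ at $p$. We conclude by applying Theorem~\ref{thm:sard} to these countably many projections.
\end{proof}

\begin{proposition}\label{prop:mono}
Let $N\subset J$ be a $C^\infty$ submanifold and $U$ a chart. Suppose that $k\ge1$, $0<\eps\le1$, $\mu\ge0$ and $n-c_k+1\le\mu+(r-1)\eps$. Then, for $\cH^{m\ell-1+\eps}$-almost every $\pi$, the following set is $\cH^\mu$-null: the set of $x\in U$ such that $\wh F_\pi(x)\in N\cap S^k$, the manifold $N$ is modular at $\wh F_\pi(x)$, and $\wh F_\pi$ is not transverse to $N$ at $x$.
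\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:zero}\,(2) to $N$ and $S^k$, and replace $N$ by each of the resulting submanifolds. A failure of transversality persists when the tangent space is made smaller. So it suffices to consider points at which $E=T_{\wh F_\pi(x)}N$ is contained in the tangent space of $S^k$.

We use the notation above with $d=1$ and $N_1=N$. At such a point, let $j$ be the least integer for which $L_j$ is not surjective. The target of $L_j$ is $J/E^j$. Hence $j\ge1$ and $E^{j-1}\ne E^j$. By Lemmas~\ref{lem:rank}\,(2) and \ref{lem:count}\,(2),
\[
e_j=n+1-\dim J/E^j\le(n-c_k+1)-(j-1)\le\mu+(r-1)\eps-(j-1)\eps.
\]
This is \eqref{eq:key}. The assertion follows from Proposition~\ref{prop:key} for $j=1,\dots,q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eps=s-m\ell+1>0$. If $\eps>1$, then $\cH^s(\cL)=0$. Otherwise, cover $W$ by countably many open pieces as in Lemma~\ref{lem:local}, and apply Proposition~\ref{prop:mono} to each piece.
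\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
First let $\ell>2n$. Since $f$ is injective, the triples $(x_1,x_2,\pi)$ with $x_1\ne x_2$ and $F_\pi(x_1)=F_\pi(x_2)$ form a $C^r$ manifold of dimension $m\ell+2n-\ell$. Its projection to $\cL$ is $\cH^s$-null. Also $n-c_k\le2n-\ell-1$ for $k\ge1$. By Proposition~\ref{prop:ichiki}\,(2), $F_\pi$ is therefore an injective immersion for $\cH^s$-almost every $\pi$. By Lemmas~\ref{lem:local} and \ref{lem:count}\,(1), a modular submanifold that contains a multijet of an injective immersion contains a neighborhood of it. This settles the case $\ell>2n$.

Now let $\ell\le2n$, and put $\eps=s-m\ell+1>0$. We may assume that $\eps\le1$. Then \eqref{eq:multi} gives
\begin{equation}\label{eq:eps}
(r-1)\eps\ge w,\qquad\text{and}\qquad r\eps\ge w+1\quad\text{if }n<\ell.
\end{equation}
The preimage of $W$ in ${}_dJ^{r-1}(X,\R^\ell)$ is modular and has the same exceptional set. Thus we may assume that $q=r-1$, and then $q\ge w$.

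We make three reductions, each involving only countably many choices. First, we write $W$ locally as in Lemma~\ref{lem:local}. Secondly, we replace each $N_i$ by the submanifolds that Lemma~\ref{lem:zero}\,(2) provides for $N_i$ and the strata $B^I$. Thirdly, a failure of transversality occurs already within one block of $\cP$, and we pass to a minimal subset of that block for which it occurs. It is therefore enough to fix $d$, $U_i$ and $N_i$, and to show that for $\cH^s$-almost every $\pi$ there is no admissible point $(x,\pi)$ with the following properties.
\begin{enumerate}
\item[(a)] Each $E_i$ is contained in the tangent space of the Thom--Boardman stratum through $\phi_i$.
\item[(b)] The mapping $L_q$ is not surjective, but the corresponding mapping is surjective for every nonempty proper subfamily of $x_1,\dots,x_d$.
\end{enumerate}

If $d=1$, then $\phi_1$ has corank $k\ge1$ by Lemma~\ref{lem:count}\,(1). Since $n-c_k+1\le w\le(r-1)\eps$, Proposition~\ref{prop:mono} applies with $\mu=0$.

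Let $d\ge2$, and write $F=F_\pi$. If $F$ were a submersion at some $x_i$, then $E_i=J$, and the derivatives in $x_i$ would span $A^\ell/E_i$. The surjectivity for the subfamily without $x_i$ would then imply that of $L_q$. So $F$ is a submersion at no $x_i$.

Put $T_i=d\wh F_{x_i}^{-1}(E_i)$. By (b), $\wh F$ is transverse to $N_i$ at $x_i$, so $\dim T_i=n-\dim J/E_i$. Moreover, $dF_{x_i}$ is injective on $T_i$. For positive corank this follows from (a) and Lemma~\ref{lem:injective}, and for corank $0$ the mapping $F$ is an immersion at $x_i$. Now
\[
\ker L_q=\{(v_i)\in T_1\times\dots\times T_d\mid dF_{x_1}(v_1)=\dots=dF_{x_d}(v_d)\}.
\]
Hence an element of $\ker L_q$ is determined by any one of its components.

Let $j\ge0$ be the least integer such that $E_i^j=E_i$ for all $i$. Then $L_j=L_q$ is not surjective. By Proposition~\ref{prop:key}, it remains to verify that $e_j\le(r-j)\eps$.

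Suppose that $j\ge1$. Then $E_i^{j-1}\ne E_i^j=E_i$ for some $i$. By (a) and Lemma~\ref{lem:count}, the jet $\phi_i$ has positive corank and $\dim J/E_i\ge c_1+j-1$. Lemma~\ref{lem:rank}\,(1) and \eqref{eq:eps} give
\[
e_j\le\dim\ker L_q\le\dim T_i\le w-j\le(r-j)\eps.
\]

Suppose that $j=0$. Then $E_i=J$ for all $i$, so every $\phi_i$ has corank $0$ by (a). As these jets are not submersions, $n<\ell$ and $w=2n-\ell$. If $d=2$, then $e_0=w+1$ by Lemma~\ref{lem:rank}\,(3). If $d\ge3$, then $\ker L_0$ embeds in the corresponding kernel for the pair $x_1,x_2$, which has dimension $w$ by (b); so $e_0\le w$. In both cases $e_0\le r\eps$ by \eqref{eq:eps}.
\end{proof}

\section{Applications of the main theorems}\label{sec:app}

We consider first Thom--Boardman singularities and then stability. For symbols $I_1,\dots,I_d$ of length $q$, let $W(I_1,\dots,I_d)$ be the set of multijets whose components have a common target and lie in $B^{I_1},\dots,B^{I_d}$. We call a $C^r$ mapping \emph{Boardman generic} if its multijet extensions are transverse to these submanifolds for all $d\ge1$ and $1\le q\le r-1$. The conditions with $d\ge2$ say that the images of the strata cross normally. For $C^\infty$ data, Proposition~\ref{prop:mather} shows that almost every $F_\pi$ has this property.

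\begin{theorem}\label{thm:TB}
Let $f$ be injective, and let $s$ satisfy \eqref{eq:multi}. Then $F_\pi$ is Boardman generic for $\cH^s$-almost every $\pi$. In particular, this holds for Lebesgue almost every $\pi$ if $r\ge\min\{\ell,2n-\ell\}+1$.
\end{theorem}

\begin{proof}
The submanifolds $W(I_1,\dots,I_d)$ are modular by Theorem~\ref{thm:boardman}\,(1), and there are countably many of them. Apply Theorem~\ref{thm:multi}.
\end{proof}

\begin{example}
Let $n=\ell=2$ and $g=0$. For a $C^3$ surface in $\R^m$, almost every projection to the plane satisfies Whitney's fold or cusp condition at each singular point, and its apparent contour has normal crossings. For a $C^r$ surface with $r\ge3$, the remaining projections form a set of Hausdorff dimension at most $2m-1+2/(r-1)$. In contrast, Theorem~\ref{thm:sharp} gives a $C^2$ surface in $\R^3$ with a nonempty open set of projections whose $1$-jet extensions are not transverse to $S^1(X,\R^2)$.
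\end{example}

We turn to stability. The contact orbits in $J$ are the orbits of the linear group generated by $GL_\ell(A)$ and the automorphisms of $A$. The tangent space of the orbit of $\phi$ is the sum of the modules $\fm\,\partial_v\phi$ and $\eta A^\ell$, where $\eta$ runs over the components of $\phi$. A \emph{contact class} in ${}_dJ^q(X,\R^\ell)$ is specified by a partition $\cP$ and $d$ contact orbits, and it is modular. We use two results of Mather.
\begin{enumerate}
\item[(M1)] For $q\ge\ell$ and $d\ge\ell+1$, a proper $C^\infty$ mapping $F:X\to\R^\ell$ is stable if and only if ${}_dj^qF$ is transverse to all contact classes \cite{MatherV}.
\item[(M2)] If $(n,\ell)$ is in the nice dimensions, then for every $q$ there is a contact invariant algebraic set $\Pi^q\subset J^q(n,\ell)$ of codimension greater than $n$ whose complement is a finite union of contact orbits (\cite{MatherV,MatherVI}; see also \cite[Section~5]{Ruas}).
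\end{enumerate}

\begin{proposition}[\cite{MatherGP,IchikiGLP}]\label{prop:stable}
Let $(n,\ell)$ be in the nice dimensions, let $X$ be compact, let $f$ be a $C^\infty$ embedding, and let $g$ be of class $C^\infty$. Then $F_\pi$ is stable for Lebesgue almost every $\pi$.
\end{proposition}

For $\ell>2n$, the Hausdorff dimension of the exceptional set was estimated in \cite{IchikiM}. We can now treat all the nice dimensions.

\begin{theorem}\label{thm:stable}
Let $(n,\ell)$ be in the nice dimensions, let $f$ be injective, and let $s$ satisfy \eqref{eq:multi}. Then there is a set $\Sigma\subset\cL$ with $\cH^s(\Sigma)=0$ such that, for $\pi\notin\Sigma$, $d\ge1$ and $1\le q\le r-1$, the mapping ${}_dj^qF_\pi$ is transverse to every contact class. In the situation of Proposition~\ref{prop:stable}, the set of $\pi$ for which $F_\pi$ is not stable has Hausdorff dimension at most $m\ell-1$.
\end{theorem}

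\begin{proof}
For $\ell>2n$, the first assertion was shown in the proof of Theorem~\ref{thm:multi}. Let $\ell\le2n$, so that $s>m\ell-1$. By taking singular loci repeatedly, we partition $\Pi^q$ into finitely many contact invariant $C^\infty$ submanifolds $S$ of codimension greater than $n$. For each $S$ and each chart of a countable atlas, consider the points at which $(x,\pi)\mapsto\wh F_\pi(x)$ meets $S$ transversally. They form a $C^1$ manifold of dimension at most $m\ell-1$.

Let $\Sigma$ be the union, over $q\le r-1$, of the projections of these manifolds to $\cL$ and of the sets $\Sigma(W)$, where $W$ runs over the countably many contact classes whose orbits lie outside $\Pi^q$. Then $\cH^s(\Sigma)=0$ by Theorem~\ref{thm:multi}.

It suffices to show that, for $\pi\notin\Sigma$, no $q$-jet of $F_\pi$ with $q\le r-1$ lies in $\Pi^q$. Otherwise, take the least $q$ for which $\wh F_\pi(x)\in\Pi^q$ at some point $x$. Use the notation of Section~\ref{sec:proof} with $d=1$ and with $N_1$ the orbit of $\wh F_\pi(x)$. Either $q=1$, or $j^{q-1}F_\pi$ is transverse at $x$ to the contact class of its value. In both cases $L_{q-1}$ is surjective, and so is $\Lambda_q$ by Lemma~\ref{lem:rank}\,(2). Thus the total family is transverse to $N_1$ at $(x,\pi)$, and hence to the stratum $S\supset N_1$. This gives $\pi\in\Sigma$, a contradiction.

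The last assertion follows from (M1) by letting $r\to\infty$.
\end{proof}

\section{Optimality of the main theorems}\label{sec:sharp}

The examples of \cite{IchikiR} show that Proposition~\ref{prop:ichiki} is sharp for $m=n=1$. The next theorem covers all values of the parameters.

\begin{theorem}\label{thm:sharp}
Let $1\le n\le m$, $\ell\ge1$, $r\ge2$ and $0\le s\le m\ell$. Let $X=\R^n$ and $V=\R^m$, and let $f$ be the linear inclusion.
\begin{enumerate}
\item Let $k$ and $\mu$ be as in Theorem~\ref{thm:main}. If \eqref{eq:main} fails, then there is a $C^r$ mapping $g$ with $\cH^s(\Sigma_k^\mu(S^k(X,\R^\ell)))>0$.
\item If $1\le k\le\min\{n,\ell\}$ and $n<c_k$, then there is a quadratic mapping $g$ with $\cH^{m\ell+n-c_k}(\Sigma_k)>0$.
\item Let $W=S^1(X,\R^\ell)$ if $\ell\le n$, and let $W$ be the set of pairs of $1$-jets with a common target if $\ell>n$. If \eqref{eq:multi} fails, then there is a $C^r$ mapping $g$ with $\cH^s(\Sigma(W))>0$. If moreover $m>\max\{n,\ell\}$, the same conclusion holds with $g=0$ and a suitable $C^r$ embedding $f$.
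\end{enumerate}
When $s=m\ell$, the exceptional sets in (1) and (3) can be made to have interior points.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item If $j^1F$ is not transverse to $S^k(X,\R^\ell)$ at $x$, then $j^qF$ is not transverse at $x$ to the Thom--Boardman stratum of its value. There are finitely many strata of each order. Hence, for every $q\le r-1$, Theorem~\ref{thm:sharp}\,(1) also holds for some Thom--Boardman stratum of order $q$.
\item By Theorem~\ref{thm:sharp}\,(3), the assumption $r\ge w+1$ cannot be weakened even in Mather's original setting $g=0$.
\item For $d=2$ and $n<\ell\le2n$, the bound in \cite[Theorem~2.3\,(1)]{IchikiM} is $m\ell-1+(2n-\ell+1)/r$. Theorem~\ref{thm:sharp}\,(3) shows that it is sharp for every finite $r\ge2$. Thus that bound cannot be improved in general, which answers the question in \cite[Remark~2.4\,(4)]{IchikiM}.
\end{enumerate}
\end{remark}

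\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharpproof}

We need a variant of the classical functions with many critical values (\cite{WhitneyF}, \cite[3.4.4]{Federer}).

\begin{lemma}\label{lem:cantor}
Let $e$ be a positive integer, $\iota\in\{0,1\}$, $0<\eps\le1$ and $\mu\ge0$. Suppose that $(r-\iota)\eps+\mu<e$. Then there are a $C^r$ function $h:\R^e\to\R$, a compact set $K\subset[0,1]$, and sets $C_\tau\subset[0,1]^e$ $(\tau\in K)$ with the following properties.
\begin{enumerate}
\item $\cH^\eps(K\cap[0,\delta])>0$ for all $\delta>0$, and $K=[0,1]$ if $\eps=1$.
\item $\cH^\mu(C_\tau)>0$ for all $\tau\in K$.
\item If $\iota=0$, then $h=\tau$ and $dh=0$ on $C_\tau$. If $\iota=1$, then $dh=\tau\,dx_1$ and the Hessian of $h$ vanishes on $C_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a large integer $R$ there are integers $a>(2R)^{(r-\iota)\eps}$ and $b\ge(2R)^\mu$ with $ab\le R^e$. Put $\lambda=1/(2R)$ and $\theta=a^{-1/\eps}$. Then $\theta\le1/a$ and $\theta<\lambda^{r-\iota}$.

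Divide $[0,1]^e$ into $R^e$ equal cells. In $ab$ of them take the concentric closed cube of side $\lambda$. Label these cubes by $0,\dots,a-1$, using each label $b$ times. Repeat the construction inside every cube obtained. A cube $Q$ of generation $i$ has side $\lambda^i$, a center $z^Q$ and a label $\nu_Q$. The open concentric doubles of the cubes of one generation are disjoint.

Let $\chi$ be a $C^\infty$ function with support in $(-1,1)^e$ that equals $1$ near $[-\frac12,\frac12]^e$. Define
\[
h(x)=\sum_{i\ge1}\theta^i\sum_{Q\text{ of generation }i}\nu_Q\,(x_1-z^Q_1)^\iota\,\chi\Bigl(\frac{x-z^Q}{\lambda^i}\Bigr).
\]
The $i$-th term has $C^r$ norm $O((\theta\lambda^{\iota-r})^i)$, so the series converges in $C^r$.

Let $K$ be the set of sums $\tau=\sum_{i\ge1}\nu_i\theta^i$ with $\nu_i\in\{0,\dots,a-1\}$. It is a self-similar set satisfying the open set condition, with similarity dimension $\eps$. Hence $\cH^\eps(K)>0$ \cite[Theorem~9.3]{Falconer}. Since $\theta^iK\subset K$, and $\theta=1/a$ when $\eps=1$, we obtain (1).

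For $\tau\in K$, fix one expansion $(\nu_i)$. Let $C_\tau$ consist of the points that lie, for every $i$, in a cube of generation $i$ with label $\nu_i$. Termwise differentiation gives (3). The natural probability measure on $C_\tau$ gives each cube of generation $i$ mass at most $b^{-i}\le\lambda^{i\mu}$. A set of diameter at most $\lambda^i$ meets a bounded number of these cubes. So (2) follows from the mass distribution principle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $\cH^\sigma(T)>0$, then the product of $T$ with an open ball of $\R^D$ has positive $\cH^{\sigma+D}$ measure \cite[2.10.25]{Federer}. We use this fact without further mention. It reduces the assertions about the linear inclusion to the case $m=n$, because $F_\pi$ depends only on $\pi|_{\R^n}$.

In (1), and in (3) with $\ell\le2n$, we may increase $s$ so that $s=n\ell-1+\eps$ with $0<\eps\le1$, while the relevant inequality still fails. Let $\be_1,\dots,\be_\ell$ be the standard basis of $\R^\ell$.

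For (1) and (2), regard $S^k$ as a submanifold of $\cL(\R^n,\R^\ell)$. Its elements have kernels and cokernels of fixed dimensions $a$ and $b$, with $ab=c_k$. Given independent vectors $v_1,\dots,v_a\in\R^n$, choose $\Theta_0\in S^k$ whose kernel is their span and whose image is spanned by $\be_{b+1},\dots,\be_\ell$. Then $T_{\Theta_0}S^k$ is the kernel of the linear mapping
\[
\kappa:\cL(\R^n,\R^\ell)\to\R^{ab},\qquad
\kappa(\Theta)=(\langle\Theta v_\alpha,\be_\beta\rangle)_{\alpha\le a,\ \beta\le b}.
\]

\smallskip\noindent\emph{Proof of (1).}
Put $e=n-c_k+1$, and take $h$, $K$, $C_\tau$ from Lemma~\ref{lem:cantor} with $\iota=1$. Write the points of $\R^n$ as $(x,y)\in\R^e\times\R^{ab-1}$. Index the coordinates of $y$ as $y_{\alpha\beta}$, with $1\le\alpha\le a$, $1\le\beta\le b$ and $(\alpha,\beta)\ne(1,1)$.

For $\alpha\ge2$, put $\xi_\alpha=y_{\alpha1}$ and $v_\alpha=\partial/\partial y_{\alpha1}$. If $b\ge2$, put $\xi_1=y_{12}$ and $v_1=\partial/\partial x_1+\partial/\partial y_{12}$. If $b=1$, put $v_1=\partial/\partial x_1$; no $\xi_1$ is needed in this case. Define
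\[
Q(y)=\sum_{(\alpha,\beta)\ne(1,1)}y_{\alpha\beta}\,\xi_\alpha\,\be_\beta,
\qquad g(x,y)=h(x)\be_1+Q(y),
\]
and, regarding $Q$ as a mapping on $\R^n$,
\[
\Psi:\R\times\R^{ab-1}\times S^k\to\cL,\qquad
\Psi(\tau,y,\Theta)=\Theta-\tau\,\be_1\,dx_1-dQ_y.
\]
The $(1,1)$ entry of $\kappa(\tau\be_1dx_1+dQ_y)$ is $\tau$, and every other entry $(\alpha,\beta)$ is $y_{\alpha\beta}$ or $2y_{\alpha\beta}$. Hence $\Psi$ is a local diffeomorphism at $(0,0,\Theta_0)$.

Let $\pi=\Psi(\tau,y,\Theta)$ with $\tau\in K$. At every point of $C_\tau\times\{y\}$ we have $d(g+\pi)=\Theta\in S^k$. At these points the mapping $d(g+\pi):\R^n\to\cL$ has rank at most $c_k-1$, because its derivatives in $x$ vanish. So it is not transverse to $S^k$ there, and $\pi\in\Sigma_k^\mu(S^k(X,\R^\ell))$. Thus the exceptional set contains a diffeomorphic image of the product of $K\cap[0,\delta]$ with a ball of dimension $n\ell-1$. It has positive $\cH^s$ measure, and it has interior points if $\eps=1$.

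\smallskip\noindent\emph{Proof of (2).}
Now $a\le n<ab$. Index the coordinates $y_{\alpha\beta}$ of $\R^n$ by $n$ of the pairs $(\alpha,\beta)$, including all pairs $(\alpha,1)$. Put $v_\alpha=\partial/\partial y_{\alpha1}$ and $g(y)=\sum y_{\alpha\beta}y_{\alpha1}\be_\beta$. The linear mapping $y\mapsto\kappa(dg_y)$ is injective. Hence $(y,\Theta)\mapsto\Theta-dg_y$ is an immersion of $\R^n\times S^k$ near $(0,\Theta_0)$. Its image lies in $\Sigma_k$ since $n<c_k$, and its source has dimension $n\ell+n-c_k$.

\smallskip\noindent\emph{Proof of (3).}
For $\ell\le n$, use (1) with $k=1$ and $\mu=0$. Here $b=1$, so $g$ takes its values in $\R\be_1$.

Let $n<\ell\le2n$. Put $e=2n-\ell+1$, and apply Lemma~\ref{lem:cantor} with $\iota=0$ and $\mu=0$. Write $\R^n=\R^e\times\R^{\ell-n-1}$. Let $g$ be the product of
\[
(x,y)\mapsto(h(x),y,1,0,\dots,0)\in\R^\ell
\]
with a compactly supported $C^\infty$ function that equals $1$ near $[-1,1]^n$. Choose $v_0\ne0$ such that $g$ vanishes near $v_0+[-1,1]^n$. Put
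\[
Y=\{(\pi,v,\tau,y)\mid v\ne0,\ \pi v=(\tau,y,1,0,\dots,0)\}.
\]
This is a manifold of dimension $n\ell$ on which the function $\tau$ is a submersion. Let $\pi_0$ be injective, with image spanned by $\be_{\ell-n+1},\dots,\be_\ell$ and with $\pi_0v_0=\be_{\ell-n+1}$. A tangent vector of $Y$ at $(\pi_0,v_0,0,0)$ with $\dot\pi=0$ satisfies $\pi_0\dot v=(\dot\tau,\dot y,0,\dots,0)$, and so it vanishes. Hence $Y\to\cL$ is a local diffeomorphism at this point.

Take a nearby point of $Y$ with $\tau\in K$, and put $z=(x,y)$ with $x\in C_\tau$. Then $g+\pi$ has the same value at $z$ and $z+v$. The images of its differentials at these points span $\img\pi+\img dg_z$, which has dimension at most $n+(\ell-n-1)<\ell$. Hence $\pi\in\Sigma(W)$, and we conclude as in (1).

For $\ell>2n$, use $y\mapsto(y,1,0,\dots,0)$ with $y\in\R^n$ in the same construction, and omit $\tau$. Then $\dim Y=n\ell+2n-\ell$. Choose $\pi_0$ with image spanned by $\be_{n+1},\dots,\be_{2n}$ and with $\pi_0v_0=\be_{n+1}$. The same computation shows that $Y\to\cL$ is an immersion at $(\pi_0,v_0,0)$. Every nearby point of $Y$ gives a double point, at which transversality fails because $2n<\ell$. Thus $\cH^{n\ell+2n-\ell}(\Sigma(W))>0$.

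Finally, let $m>\max\{n,\ell\}$. We pass to projections by taking a graph, as in \cite{IchikiGLP}. The mapping $g_0:\R^n\to\R^\ell$ just constructed has its values in $\R^t\times\{0\}$, where $t=1$, $\ell-n+1$ and $n+1$ in the three cases. In each case $n+t\le m$. Put $g=0$ and
\[
f(z)=(z,g_0(z),0)\in\R^n\times\R^t\times\R^{m-n-t}.
\]
Write $\pi=(\pi_1,\pi_2,\pi_3)$ accordingly. Let $H$ be the endomorphism of $\R^\ell$ that equals $\pi_2$ on $\R^t\times\{0\}$ and the identity on $\{0\}\times\R^{\ell-t}$. On the open set where $H$ is invertible,
\[
\pi\circ f=H\circ(g_0+H^{-1}\pi_1),
\]
and $\pi\mapsto(H^{-1}\pi_1,\pi_2,\pi_3)$ is a diffeomorphism of this set onto itself. Since $W$ is invariant, $\Sigma(W)$ contains a diffeomorphic image of the product of the exceptional set for $g_0$ with a ball of dimension $(m-n)\ell$. This completes the proof.
\end{proof}

\end{document}
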